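\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\large Quasi-Polynomial Convex Hull Formulations\\ for the Bisubmodular Entropy of a Data Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the convex hull of the epigraph of the bisubmodular entropy function given by a table of sensor readings at $n$ locations and $t$ time steps. Its known description uses exponentially many poly-bimatroid inequalities. We prove that, for every table, this convex hull is exactly the projection of an explicit semidefinite system of size $n^{O(\log t)}$. We also construct a linear formulation of size $n^{O(\varepsilon^{-1}\log t)}$ that bounds the objective within a factor $1-\varepsilon$. Both sizes are quasi-polynomial in the size of the table. If $t$ is unrestricted, exact formulations can require size exponential in $n$.
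\end{abstract}

\section{Introduction}
\label{sect:intro}
Let $N=\{1,\dots,n\}$. A function $f:\{0,\pm1\}^N\to\R$ is \textit{bisubmodular} if
\[
f(x)+f(x')\ge f(x\sqcap x')+f(x\sqcup x')\qquad\text{for all }x,x'.
\]
Here $x\sqcap x'$ keeps the entries on which $x$ and $x'$ agree and is zero elsewhere, and $x\sqcup x'$ is the sign vector of $x+x'$. Yu and K\"u\c{c}\"ukyavuz \cite{YK} show that, when $f(0)=0$, the polyhedron
\[
\Q_f=\operatorname{conv}\{(x,z)\in\{0,\pm1\}^N\times\R \mid z\ge f(x)\}
\]
is described by the variable bounds and by up to $2^nn!$ \textit{extremal poly-bimatroid inequalities}. They generate these inequalities as cuts to solve constrained minimization problems.

Their motivating objective is the entropy of a coupled sensor placement \cite{OY}. Each location can hold one of two types of sensor, and a table records the readings of all $2n$ sensors at $t$ time steps. The vector $x$ selects the first type where $x_\ell=1$ and the second where $x_\ell=-1$. The value $f(x)$ is the entropy of the selected readings at a uniformly random time step. We call $f$ the \textit{bisubmodular entropy of the table}, and we assume $n,t\ge2$ throughout.

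The reason given in \cite{YK} for using cuts is that this objective lacks a compact formulation. A small mixed-integer model does exist (Proposition \ref{prop:milp}), but its continuous relaxation can miss $\Q_f$ by a factor of order $\log t$. The substantive question is therefore about the convex hull: can additional variables replace the exponentially many poly-bimatroid inequalities?

Efficient separation does not imply a positive answer. Rothvo\ss{} \cite{Rothvoss} shows that some matroid polytopes need exponentially large linear formulations. Recent work gives explicit matroids that need nearly exponential semidefinite formulations \cite[Appendix D]{BI}, and an exponential semidefinite lower bound for the perfect matching polytope \cite{OpenAI}. Positive results use special structure, such as the decomposition of regular matroids \cite{AF}. For the entropy of an arbitrary table with $t$ polynomial in $n$, we know of no earlier subexponential formulation of $\Q_f$, either exact or within a constant factor.

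We prove two results that hold for every table, with no assumption on the readings or their alphabets.
\begin{enumerate}
\item The set $\Q_f$ is \textit{exactly} the projection of a semidefinite system of size $n^{O(\log t)}$ (Theorem \ref{thm:sdp}).
\item For $0<\varepsilon<1$, a linear system of size $n^{O(\varepsilon^{-1}\log t)}$ relaxes $\Q_f$ and implies $z\ge(1-\varepsilon)\pi^\top x$ for every poly-bimatroid inequality $z\ge\pi^\top x$ (Theorem \ref{thm:lp}).
\end{enumerate}
Both systems are explicit. When $t$ is polynomial in $n$, the first has size $n^{O(\log n)}$. It is the number of time steps that makes this possible: without a bound on $t$, exact formulations can require size $\Omega(2^{n/4})$ (Proposition \ref{prop:lower}).

The proof of the first result writes the slack of an inequality as a sum of squares whose terms of high degree have small coefficients. Discarding these terms would give only an approximation. We show instead that the poset of tight sets has width at most $\log_2t$ on the sensors relevant to any one time step. Hence each long monomial can be replaced by a short one that agrees with it on all tight sets. The resulting error is proportional to the violation of the poset, and that same violation forces enough slack to pay for the error.

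Several ingredients are classical. The semidefinite system is a moment relaxation in the sense of Lasserre \cite{Lasserre}, and the linear system is in the spirit of Sherali and Adams \cite{SA}. Our slack identity follows the proof of the source coding bound from Kraft's inequality \cite{CT}. The poset of an extreme point is due to Bixby, Cunningham and Topkis \cite{BCT}. We prove a clique inequality in two ways. One is the squaring argument associated with the theta function of Lov\'asz \cite{Lovasz79}. The other adapts the clique versus stable set protocol of Yannakakis \cite{Yannakakis} and the halving algorithm \cite{Littlestone}.

Section \ref{sect:prelim} reduces the problem to a submodular one. Section \ref{sect:slack} studies the slack of a single inequality. Sections \ref{sect:sdp} and \ref{sect:lp} give the two formulations. Section \ref{sect:app} presents applications and the lower bound, and Section \ref{sect:conclusion} states what remains open.

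\section{Preliminaries}
\label{sect:prelim}
A \textit{semidefinite lift of size $R$} represents a set as an affine image of the solutions of linear equations and a linear matrix inequality of order $R$. A \textit{linear lift of size $R$} uses $R$ linear inequalities in place of the matrix inequality.

A \textit{table} has a set $\Omega$ of $t$ rows, a set $E$ of $m\ge2$ sensors, and a reading $X_i(\tau)$ for each $i\in E$ and $\tau\in\Omega$. Sensor $i$ \textit{separates} rows $\tau$ and $\rho$ if $X_i(\tau)\ne X_i(\rho)$. Let $Z_{\tau\rho}$ be the set of such sensors. For $S\subseteq E$, let
\[
K_S(\tau)=\{\rho\in\Omega\mid S\cap Z_{\tau\rho}=\emptyset\},\qquad k_S(\tau)=|K_S(\tau)|.
\]
The entropy of the sensors in $S$, in natural units, is
\[
h(S)=\frac1t\sum_{\tau\in\Omega}\ln\frac{t}{k_S(\tau)}.
\]
This function is monotone and submodular, and $h(\emptyset)=0$ \cite{Fujishige}. Let $\Q_h=\operatorname{conv}\{(\mathbf 1_S,z)\mid S\subseteq E,\ z\ge h(S)\}$.

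Given a linear order of $E$, write $E_{<i}$ for the set of sensors before $i$, and $E_{\le i}=E_{<i}\cup\{i\}$. The \textit{greedy vector} of the order is given by $\pi_i=h(E_{\le i})-h(E_{<i})\ge0$. We write $\pi(S)=\sum_{i\in S}\pi_i$. We use two results of Edmonds \cite{Edmonds} and Lov\'asz \cite{Lovasz83}. First, the base polytope
\[
\mathcal B_h=\{\pi\in\R^E\mid \pi(E)=h(E),\ \pi(S)\le h(S)\text{ for all }S\subseteq E\}
\]
is the convex hull of the greedy vectors. Second,
\begin{equation}
\label{eq:hull}
\Q_h=\{(y,z)\in[0,1]^E\times\R\mid z\ge\pi^\top y\text{ for every greedy vector }\pi\},
\end{equation}
which is the epigraph of $\hat h(y)=\int_0^1h(\{i\mid y_i>\theta\})\,d\theta$ over the cube.

For coupled sensor placement we take $E=N\times\{1,2\}$ and write $y=(y^1,y^2)$.

\begin{proposition}
\label{prop:project}
The bisubmodular entropy satisfies $\Q_f=\{(y^1-y^2,z)\mid(y,z)\in\Q_h\}$.
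\end{proposition}
\begin{proof}
Every ternary $x$ is the image of a vector $\mathbf 1_S$ with $h(S)=f(x)$. Conversely, the image $x$ of any $\mathbf 1_S$ selects a subset of $S$, so $f(x)\le h(S)$ by monotonicity. Now take convex hulls.
\end{proof}

\begin{proposition}
\label{prop:milp}
For $y=\mathbf 1_S$, the least value of $z$ in the following system of $O(mt^2)$ inequalities is $h(S)$:
\begin{gather*}
0\le a_{\tau\rho}\le1,\qquad a_{\tau\rho}\le1-y_i\quad(\tau,\rho\in\Omega,\ i\in Z_{\tau\rho}),\\
z\ge\frac1t\sum_\tau z_\tau,\qquad z_\tau\ge1+\ln\frac tk-\frac1k\sum_\rho a_{\tau\rho}\quad(\tau\in\Omega,\ 1\le k\le t).
\end{gather*}
\end{proposition}
\begin{proof}
It is optimal to make each $a_{\tau\rho}$ as large as possible, which gives $\sum_\rho a_{\tau\rho}=k_S(\tau)$. The bounds on $z_\tau$ are tangents to the convex function $u\mapsto\ln(t/u)$, including the tangent at $u=k_S(\tau)$.
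\end{proof}

The continuous relaxation of this model is weak. Setting all $y_i$ and $a_{\tau\rho}$ to $1/2$ permits $z=\ln2$, whereas $\hat h(y)=\frac12\ln t$ when the rows are distinct.

In Sections \ref{sect:slack}--\ref{sect:lp} we assume that \textit{the rows are distinct}. This loses no generality. We may add one sensor that reports the row index, and recover the original $\Q_h$ by fixing its variable to zero. For coupled sensor placement we then have $m\le2n+1$.

\section{The Slack of a Greedy Inequality}
\label{sect:slack}
Fix a linear order of $E$ and its greedy vector $\pi$. For each row $\tau$, define
\[
p_{\tau i}=\frac{k_{E_{\le i}}(\tau)}{k_{E_{<i}}(\tau)},\qquad w_{\tau i}=\ln\frac1{p_{\tau i}},\qquad P(\tau)=\{i\in E\mid p_{\tau i}<1\}.
\]
Then
\begin{equation}
\label{eq:basic}
\pi_i=\frac1t\sum_\tau w_{\tau i},\qquad \prod_{i}p_{\tau i}=\frac1t,\qquad |P(\tau)|<t.
\end{equation}
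For $s\in\{0,1\}^E$, write $w_\tau(s)=\sum_iw_{\tau i}s_i$ and $s_T=\prod_{i\in T}s_i$.

The order defines a decision tree with root $\Omega$. If a node $v\subseteq\Omega$ has at least two rows, let $i(v)$ be the first sensor that is not constant on $v$. The children of $v$ are the level sets of $X_{i(v)}$ in $v$. The leaves are the single rows. The nodes on the path to $\tau$ are $\Omega$ and the sets $K_{E_{\le i}}(\tau)$, and the sensors tested on this path are exactly those in $P(\tau)$.

Independently at each internal node $v$, choose a \textit{default child} $d(v)$ with probability proportional to its size. Let
\[
T_\tau=\{i(v)\mid v\text{ is an internal node with }\tau\in v\setminus d(v)\}\subseteq P(\tau).
\]

\begin{lemma}
\label{lem:random}
The random sets $T_\tau$ have the following properties.
\begin{enumerate}
\item[(a)] For $\tau\ne\tau'$, some sensor in $T_\tau\cup T_{\tau'}$ separates $\tau$ and $\tau'$.
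\item[(b)] $e^{w_\tau(s)}=t\,\Ex[s_{T_\tau}]$ for all $s\in\{0,1\}^E$.
\item[(c)] $\Prob(|T_\tau|>M)\le t\,2^{-M}$ for all $M\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the node where the paths to $\tau$ and $\tau'$ diverge, at most one of them takes the default child. This proves (a). For fixed $\tau$, the events $i\in T_\tau$ are independent and have probabilities $1-p_{\tau i}$. Thus $\Ex[s_{T_\tau}]=\prod_{i:s_i=0}p_{\tau i}$, and (b) follows from \eqref{eq:basic}. Finally, $\Ex[2^{|T_\tau|}]=\prod_i(2-p_{\tau i})\le\prod_ip_{\tau i}^{-1}=t$, so Markov's inequality gives (c).
\end{proof}

Property (a) is the \textit{non-clashing} condition of Kuzmin and Warmuth \cite{KW}.

Call $S$ \textit{tight} if $\pi(S)=h(S)$. The tight sets include all initial segments of the order, and by submodularity they are closed under union and intersection. Write $j\preceq i$ if every tight set containing $i$ also contains $j$. This is a partial order, with antisymmetry following from the initial segments. Every down-set of $\preceq$ is tight, because it is a union of tight sets of the form $\{j\mid j\preceq i\}$.

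The next two propositions are where the number of rows restricts the structure of $h$.

\begin{proposition}
\label{prop:width}
For every row $\tau$, each antichain of $\preceq$ contained in $P(\tau)$ has at most $\log_2t$ elements.
\end{proposition}
\begin{proof}
For $S\subseteq E$, let $\xi_\tau=w_\tau(\mathbf 1_S)-\ln(t/k_S(\tau))$. By \eqref{eq:basic},
\begin{equation}
\label{eq:slack}
h(S)-\pi(S)=\frac1t\sum_\tau\bigl(e^{\xi_\tau}-1-\xi_\tau\bigr)+\Bigl(1-\frac1t\sum_\tau e^{\xi_\tau}\Bigr).
\end{equation}
Lemma \ref{lem:random}(b) gives $e^{\xi_\tau}=k_S(\tau)\Prob(T_\tau\subseteq S)$. Therefore
\[
\frac1t\sum_\tau e^{\xi_\tau}=\frac1t\sum_\rho\Ex\,\bigl|\{\tau\in K_S(\rho)\mid T_\tau\subseteq S\}\bigr|\le1,
\]
since each set in the sum has at most one element by Lemma \ref{lem:random}(a). Thus all terms on the right of \eqref{eq:slack} are non-negative. If $S$ is tight, then every $\xi_\tau$ is zero, that is,
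\begin{equation}
\label{eq:tight}
k_S(\tau)=t\prod_{i\in S}p_{\tau i}.
\end{equation}

Let $A\subseteq P(\tau)$ be an antichain, and let $B=\{j\mid j\prec i\text{ for some }i\in A\}$. Then $A\cap B=\emptyset$, and $B\cup I$ is a down-set for every $I\subseteq A$. By \eqref{eq:tight}, a uniformly random row of $K_B(\tau)$ agrees with $\tau$ on all sensors of $I$ with probability $\prod_{i\in I}p_{\tau i}$. The $|A|$ events of agreement are therefore mutually independent, and their probabilities lie strictly between $0$ and $1$. Each of the $2^{|A|}$ patterns of agreement must occur in some row, so $2^{|A|}\le t$.
\end{proof}

\begin{proposition}
\label{prop:gap}
Let $\gamma=2t^{-4}$. If $j\prec i$, then $\pi+\gamma(\mathbf e_i-\mathbf e_j)\in\mathcal B_h$, where $\mathbf e_i$ and $\mathbf e_j$ are unit vectors.
\end{proposition}
\begin{proof}
A set that contains $i$ but not $j$ is not tight. It thus suffices to show that every positive slack is at least $\gamma$. In terms of conditional mutual information, the chain rule gives
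\[
h(S)-\pi(S)=\sum_{\ell\in S}I\bigl(X_\ell;X_{E_{<\ell}}\mid X_{S\cap E_{<\ell}}\bigr).
\]
Suppose a term is positive. Then its two variables are dependent on some class of $k$ rows determined by the conditioning variable. On this class, some joint probability differs from the product of its marginals by a non-zero multiple of $k^{-2}$. By Pinsker's inequality \cite{CT}, the mutual information on the class is at least $2k^{-4}$. The class has probability $k/t$, so the term is at least $2/(k^3t)\ge\gamma$.
\end{proof}

\section{A Semidefinite Lift and the Full Description of $\Q_f$}
\label{sect:sdp}
Introduce formal variables $s_i$, $a_{\tau\rho}$ and $b_{\tau k}$, for $i\in E$, $\tau,\rho\in\Omega$ and $1\le k\le t$. At a set $S$, they are intended to indicate the statements $i\in S$, $\rho\in K_S(\tau)$ and $k_S(\tau)=k$, respectively. All polynomials are multilinear and are multiplied using the rule $u^2=u$ for each variable $u$.

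Let $G$ consist of the constant $1$ and all the variables $a_{\tau\rho}$ and $b_{\tau k}$. For an integer $D\ge1$, let
\[
V_D=\operatorname{span}\{gs_T\mid g\in G,\ |T|\le D\},\qquad
W_D=\operatorname{span}\{gg's_T\mid g,g'\in G,\ |T|\le2D\}.
\]

\begin{definition}
\label{def:relax}
The cone $\mathcal L_D$ consists of the linear functionals $L$ on $W_D$ such that, for all $q\in V_D$, $g\in G$, $\tau,\rho\in\Omega$ and $|T|\le2D$,
\begin{gather}
L(q^2)\ge0,\label{eq:R1}\\
L(g\,a_{\tau\rho}s_T)=0\quad\text{if }T\cap Z_{\tau\rho}\ne\emptyset,\label{eq:R2}\\
\sum_kL(b_{\tau k}s_T)=L(s_T),\qquad\sum_kk\,L(b_{\tau k}s_T)=\sum_{\rho'}L(a_{\tau\rho'}s_T).\label{eq:R3}
\end{gather}
Put $y(L)_i=L(s_i)$ and $z(L)=\frac1t\sum_{\tau,k}\ln(t/k)L(b_{\tau k})$, and let
\[
\mathcal R_D=\{(y(L),z)\mid L\in\mathcal L_D,\ L(1)=1,\ z\ge z(L)\}.
\]
\end{definition}

Condition \eqref{eq:R1} is a linear matrix inequality of order $(2t^2+1)\sum_{\ell\le D}\binom m\ell$. The system does not refer to any order of $E$. Evaluation at the intended values for a set $S$ belongs to $\mathcal L_D$, so $\Q_h\subseteq\mathcal R_D$.

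A \textit{conjunction} is a product of literals $s_i$ and $1-s_i$. Its \textit{length} is the number of literals.

\begin{lemma}
\label{lem:conj}
Let $L\in\mathcal L_D$, let $c$ be a conjunction of length at most $D$, and let $c'$ be the product of some of its literals. Then, for all $g,g'\in G$,
\[
|L(gg'c)|\le L(c)\le L(c').
\]
\end{lemma}
\begin{proof}
The polynomials $gc$, $(1-g)c$ and $c'-c$ belong to $V_D$ and equal their own squares. Hence $0\le L(gc)\le L(c)\le L(c')$. By \eqref{eq:R1} and the Cauchy--Schwarz inequality, $L(gg'c)^2\le L(gc)L(g'c)$.
\end{proof}

For a greedy vector $\pi$ with poset $\preceq$, we measure the violation of the poset by
\[
\eta_\pi(L)=\max_{j\prec i}L\bigl(s_i(1-s_j)\bigr),
\]
where an empty maximum is zero. For $D\ge2$, Lemma \ref{lem:conj} gives $0\le\eta_\pi(L)\le L(1)$. The next proposition bounds the error of the relaxation by a small multiple of this violation.

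\begin{proposition}
\label{prop:error}
Let $M\ge\log_2t$ be an integer, and let $L\in\mathcal L_{2M+1}$. Every greedy vector $\pi$ satisfies
\[
z(L)-\pi^\top y(L)\ge-4t^5\,2^{-M}\,\eta_\pi(L).
\]
\end{proposition}
\begin{proof}
Write $\eta=\eta_\pi(L)$, and let $\max T$ denote the set of $\preceq$-maximal elements of $T$. For $T\subseteq P(\tau)$, define
\[
\overline T=\begin{cases}T&\text{if }|T|\le M,\\ \max T&\text{if }|T|>M.\end{cases}
\]
Proposition \ref{prop:width} gives $|\overline T|\le M$. Every function $q$ of the binary variables $(s_i)_{i\in P(\tau)}$ has a unique multilinear expansion $q=\sum_Tq_Ts_T$. Define
\[
\overline q=\sum_Tq_Ts_{\overline T},\qquad\|q\|=\sum_T2^{|T|}|q_T|.
\]
The norm is submultiplicative. Let $F_\tau=\overline{e^{w_\tau}}$, so that $F_\tau=t\,\Ex[s_{\overline{T_\tau}}]$ by Lemma \ref{lem:random}(b). We treat the two parts of \eqref{eq:slack} separately.

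\smallskip\noindent\textit{Step 1: the clique inequality.}
Fix a row $\rho$ and the default children, and put $\chi_\tau=a_{\tau\rho}s_{\overline{T_\tau}}$. Since $\chi_\tau^2=\chi_\tau$, applying \eqref{eq:R1} to $1-\sum_\tau\chi_\tau$ gives
\begin{equation}
\label{eq:square}
\sum_\tau L(\chi_\tau)\le L(1)+\sum_{\tau\ne\tau'}L(\chi_\tau\chi_{\tau'}).
\end{equation}
Given $\tau\ne\tau'$, choose a sensor $j\in T_\tau\cup T_{\tau'}$ that separates them. It separates at least one of them from $\rho$, so \eqref{eq:R2} implies
\[
L(\chi_\tau\chi_{\tau'})=L\bigl(a_{\tau\rho}a_{\tau'\rho}\,s_A(1-s_j)\bigr),\qquad\text{where }A=\overline{T_\tau}\cup\overline{T_{\tau'}}.
\]
If $j\in A$, this value is zero. Otherwise $T_\tau$ or $T_{\tau'}$ has more than $M$ elements, and $j\prec i$ for some $i\in A$. In this case the value is at most $\eta$ by Lemma \ref{lem:conj}. By Lemma \ref{lem:random}(c), the latter case has probability at most $2t\,2^{-M}$.

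Take expectations in \eqref{eq:square} and average over $\rho$. Using \eqref{eq:R3}, we obtain
\begin{equation}
\label{eq:kraft}
\frac1t\sum_{\tau,k}\frac kt\,L(b_{\tau k}F_\tau)=\frac1{t^2}\sum_{\tau,\rho}L(a_{\tau\rho}F_\tau)\le L(1)+2t^3\,2^{-M}\eta.
\end{equation}

\smallskip\noindent\textit{Step 2: squares of arbitrary degree.}
Fix $\tau$ and $k$, and write $b=b_{\tau k}$. We claim that every function $q$ of $(s_i)_{i\in P(\tau)}$ satisfies
\begin{equation}
\label{eq:longsquare}
L\bigl(b\,\overline{q^2}\bigr)\ge-t\,2^{-M}\|q\|^2\eta.
\end{equation}
We have $b\overline q\in V_{2M+1}$, so $L(b(\overline q)^2)\ge0$. Moreover,
\[
(\overline q)^2-\overline{q^2}=\sum_{T,U}q_Tq_U\bigl(s_{\overline T\cup\overline U}-s_{\overline{T\cup U}}\bigr).
\]
A summand vanishes if $|T\cup U|\le M$. Otherwise $\overline{T\cup U}=\max(T\cup U)$, and this set is contained in $\overline T\cup\overline U$. Add the remaining elements of $\overline T\cup\overline U$ to it one at a time. There are fewer than $t$ of them. Adding $j$ to the current set $A$ changes $L(bs_A)$ by $-L(bs_A(1-s_j))$. Since $j\prec i$ for some $i\in A$, Lemma \ref{lem:conj} bounds the absolute value of this change by $\eta$. The claim now follows from
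\[
\sum_{|T|+|U|>M}|q_Tq_U|\le2^{-M}\|q\|^2.
\]

\smallskip\noindent\textit{Step 3: the exponential inequality.}
Let $\xi=w_\tau-\ln(t/k)$. Taylor's formula gives
\[
e^\xi-1-\xi=\int_0^1(1-u)\bigl(\xi e^{u\xi/2}\bigr)^2\,du.
\]
By \eqref{eq:basic}, $\|\xi\|\le3\ln t$. For $0\le u\le1$, we have
\[
e^{u\xi/2}=(k/t)^{u/2}\prod_i\bigl(1+(p_{\tau i}^{-u/2}-1)s_i\bigr),
\]
and hence
\[
\|e^{u\xi/2}\|\le\prod_i\bigl(2p_{\tau i}^{-u/2}-1\bigr)\le\prod_ip_{\tau i}^{-u}\le t.
\]
Apply \eqref{eq:longsquare} to $q=\xi e^{u\xi/2}$ and integrate. As $\frac92(\ln t)^2\le3t$, the result is
\[
\frac ktL(b_{\tau k}F_\tau)-L(b_{\tau k})-L(b_{\tau k}w_\tau)+\ln(t/k)\,L(b_{\tau k})\ge-3t^4\,2^{-M}\eta.
\]
Sum over $k$ and average over $\tau$. By \eqref{eq:basic} and \eqref{eq:R3},
\[
z(L)-\pi^\top y(L)\ge L(1)-\frac1t\sum_{\tau,k}\frac kt\,L(b_{\tau k}F_\tau)-3t^5\,2^{-M}\eta.
\]
Inequality \eqref{eq:kraft} and the bound $2t^3+3t^5\le4t^5$ complete the proof.
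\end{proof}

We can now remove the error by conditioning on a most violated relation of the poset.

\begin{theorem}
\label{thm:sdp}
For a table with $t$ distinct rows, $\mathcal R_D=\Q_h$ when $D=2\lceil9\log_2t\rceil+7$. Consequently, if $f$ is the bisubmodular entropy of any table with $n$ locations and $t$ time steps, then $\Q_f$ has a semidefinite lift of size $n^{O(\log t)}$.
\end{theorem}
\begin{proof}
Let $M=\lceil9\log_2t\rceil+2$ and $\delta=4t^52^{-M}$. Then $D=2M+3$ and $2\delta\le\gamma$. For any vector $\pi$, write $\Delta_\pi(L)=z(L)-\pi^\top y(L)$. Take $L\in\mathcal L_D$ with $L(1)=1$. Lemma \ref{lem:conj} gives $y(L)\in[0,1]^E$. By \eqref{eq:hull}, it remains to prove that $\Delta_\pi(L)\ge0$ for each greedy vector $\pi$.

Let $\eta=\eta_\pi(L)$. If $\eta=0$, we apply Proposition \ref{prop:error} to the restriction of $L$ to $W_{2M+1}$ and are done. Otherwise choose $j\prec i$ such that $c=s_i(1-s_j)$ satisfies $L(c)=\eta$. Define two functionals on $W_{2M+1}$ by
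\[
L_1(q)=L(cq),\qquad L_0(q)=L((1-c)q).
\]
Both belong to $\mathcal L_{2M+1}$. Indeed, $c$ and $1-c$ have degree two and equal their own squares, which gives \eqref{eq:R1}. Equations \eqref{eq:R2} and \eqref{eq:R3} follow by linearity.

Since $L_1$ is non-negative on conjunctions of length two, $\eta_\pi(L_0)\le\eta$. Proposition \ref{prop:error} thus gives
\[
\Delta_\pi(L_0)\ge-\delta\eta.
\]
Since $L_1(1)=\eta$, the same proposition gives $\Delta_{\pi'}(L_1)\ge-\delta\eta$ for every greedy vector $\pi'$. By convexity, this holds for every $\pi'\in\mathcal B_h$. Proposition \ref{prop:gap} allows us to take $\pi'=\pi+\gamma(\mathbf e_i-\mathbf e_j)$. Because $L_1(s_i)=\eta$ and $L_1(s_j)=0$,
\[
\Delta_\pi(L_1)=\Delta_{\pi'}(L_1)+\gamma\eta\ge(\gamma-\delta)\eta.
\]
Adding the two bounds, we conclude that $\Delta_\pi(L)\ge(\gamma-2\delta)\eta\ge0$.

For the second statement, add the row-index sensor, fix its variable to zero, and apply Proposition \ref{prop:project}. The size of the lift is at most $(2t^2+1)(2n+2)^D+1=n^{O(\log t)}$.
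\end{proof}

The lift can be written down in time polynomial in its size. All of its coefficients are integers, except for the numbers $\frac1t\ln(t/k)$ in the bound on $z$.

\section{An Approximate Linear Formulation}
\label{sect:lp}
In this section we avoid semidefinite constraints at the cost of a small relative error. Fix $0<\varepsilon<1$, and set
\[
M=\bigl\lceil\varepsilon^{-1}\log_2t+\log_2(2/\varepsilon)\bigr\rceil,\qquad r=\lfloor\log_2t\rfloor.
\]
We now regard $s_i$ and $a_{\tau\rho}=\prod_{i\in Z_{\tau\rho}}(1-s_i)$ as functions of $S\subseteq E$.

Fix a numbering of $E$, unrelated to any greedy order. To \textit{ask} a set $Z\subseteq E$ is to learn either that $S\cap Z$ is empty, or which element of $S\cap Z$ has the lowest number. The indicator functions of these $|Z|+1$ outcomes are the \textit{answers} to $Z$. They are conjunctions, and they sum to $1$. For example, $a_{\tau\rho}$ is an answer to $Z_{\tau\rho}$. For a row $\rho$ and a set $U\subseteq\Omega$, let
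\[
Z_\rho(U)=\{i\in E\mid\text{at most half of the rows of $U$ agree with $\rho$ on $i$}\}.
\]
A \textit{$\rho$-chain} is a sequence $\Omega=U_0\supseteq U_1\supseteq\dots\supseteq U_\ell$ with $\ell\le r$, in which each step selects one sensor and keeps either the rows that agree with $\rho$ on it or the rows that disagree.

\begin{definition}
A \textit{cell} is obtained by choosing rows $\tau,\rho$ and a $\rho$-chain, and then multiplying together at most one answer to $Z_\rho(U)$ for each term $U$ of the chain, at most one answer to $Z_{\tau\rho}$, and at most $2M+r+2$ literals.
\end{definition}

There are $t^2m^{O(r+M)}=m^{O(M)}$ cells. The variables of our formulation are a linear functional $L$ on the span of the cells, together with $y$, $z$ and $(z_\tau)_{\tau\in\Omega}$. For $J\in\mathbb Z_+^E$, write $|J|=\sum_iJ_i$ and
\[
\phi_J=\prod_i\bigl(1+((1+\varepsilon)^{J_i}-1)s_i\bigr)=(1+\varepsilon)^{J^\top s}.
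\]
The constraints are
\begin{subequations}
\label{eq:LP}
\begin{gather}
L(1)=1,\qquad L(c)\ge0\ \text{ for every cell }c,\qquad y_i=L(s_i),\qquad z\ge\frac1t\sum_\tau z_\tau,\label{eq:LP1}\\
z_\tau\ge1+\ln(1+\varepsilon)\,J^\top y-\frac1t\sum_\rho L(a_{\tau\rho}\phi_J)\qquad(\tau\in\Omega,\ |J|\le M).\label{eq:LP2}
\end{gather}
\end{subequations}
This system has $m^{O(M)}$ inequalities. We represent $L$ by its values on the cells, subject to the linear dependencies among them. These dependencies form the kernel of the Gram matrix of the cells. Its entries count the points of subcubes, so the equations can be computed in time $m^{O(M)}$.

The next lemma replaces the squaring argument in \eqref{eq:square}.

\begin{lemma}
\label{lem:halving}
Fix a greedy order, a choice of default children, and a row $\rho$. If $L$ satisfies \eqref{eq:LP1}, then
\[
\sum_{\tau:\,|T_\tau|\le M}L(a_{\tau\rho}s_{T_\tau})\le1.
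\]
\end{lemma}
\begin{proof}
Call $\tau$ a \textit{hit} for $S$ if $|T_\tau|\le M$, $T_\tau\subseteq S$ and $\tau\in K_S(\rho)$. We describe a procedure that asks sets in order to find a single candidate for a hit. It maintains a node $v$ of the decision tree and a set $U$ of rows, both initially $\Omega$.
\begin{enumerate}
\item Ask $Z_\rho(U)$. If the answer is a sensor $i\in S$, keep only the rows of $U$ that agree with $\rho$ on $i$, and repeat this step. Otherwise go to step 2.
\item Let $i=i(v)$. If $i\in Z_\rho(U)$, or if the rows of $d(v)$ agree with $\rho$ on $i$, move to $d(v)$ and repeat this step. Otherwise go to step 3.
\item Ask $\{i\}$. If $i\in S$, count one \textit{deviation}, move to the child that agrees with $\rho$ on $i$, and go to step 2. If $i\notin S$, move to $d(v)$, keep only the rows of $U$ that disagree with $\rho$ on $i$, and go to step 1.
\end{enumerate}
The procedure stops without a candidate as soon as $U$ is empty, a required child does not exist, or the number of deviations exceeds $M$. Otherwise it stops on reaching a leaf, whose row is the candidate.

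Suppose $\tau$ is a hit. Consider an internal node $v\ni\tau$. If $i(v)\in S$, then $\tau$ lies in the child that agrees with $\rho$ on $i(v)$. If $i(v)\notin S$, then $i(v)\notin T_\tau$, so $\tau\in d(v)$. Moreover, $S\cap Z_\rho(U)=\emptyset$ whenever step 2 is executed. It follows that every step preserves $\tau\in U\cap v$, and that each deviation corresponds to a different element of $T_\tau$. Hence the procedure returns $\tau$.

Each update of $U$ at least halves its size, so there are at most $r+1$ updates. The sets $U$ used in step 1 therefore form a $\rho$-chain, and step 3 is executed at most $M+r+2$ times. For each possible run, let $c$ be the product of the answers received. These functions are cells, and they sum to $1$.

Fix a run and a row $\tau$ with $|T_\tau|\le M$. Unless $\tau$ is the candidate of the run, $c\,a_{\tau\rho}s_{T_\tau}$ is identically zero. If $\tau$ is the candidate, subdivide $c$ by asking $Z_{\tau\rho}$ and each singleton of $T_\tau$. This writes $c$ as a sum of cells, one of which is $c\,a_{\tau\rho}s_{T_\tau}$. Consequently,
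\[
\sum_{\tau:\,|T_\tau|\le M}L(c\,a_{\tau\rho}s_{T_\tau})\le L(c).
\]
Summing over the runs proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:lp}
Let $f$ be the bisubmodular entropy of any table with $n$ locations and $t$ time steps, and let $0<\varepsilon<1$. There is a polyhedron $\mathcal R$ with a linear lift of size $n^{O(\varepsilon^{-1}\log t)}$ such that
\[
\Q_f\subseteq\mathcal R\subseteq\{(x,(1-\varepsilon)z)\mid(x,z)\in\Q_f\}.
\]
\end{theorem}
\begin{proof}
By the reductions of Section \ref{sect:prelim}, it suffices to prove the corresponding inclusions for $\Q_h$ and the projection of \eqref{eq:LP} onto $(y,z)$.

For the first inclusion, let $L$ be evaluation at $S$, and let $z_\tau=\ln(t/k_S(\tau))$. Then \eqref{eq:LP2} is the inequality $-\ln u\ge1+\lambda-ue^\lambda$, with $u=k_S(\tau)/t$ and $\lambda=\ln(1+\varepsilon)J^\top\mathbf 1_S$.

For the second inclusion, take a solution of \eqref{eq:LP} and a greedy vector $\pi$. Since literals are cells, $y\in[0,1]^E$. Fix $\tau$, and let the $J_i$ be independent Poisson variables with means $w_{\tau i}/\varepsilon$. Their sum is Poisson with mean $\varepsilon^{-1}\ln t$, so
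\[
\Prob(|J|\ge M)\le2^{-M}\,\Ex[2^{|J|}]=2^{-M}t^{1/\varepsilon}\le\varepsilon/2.
\]
Let $J'=J$ if $|J|\le M$, and $J'=0$ otherwise. Then $\Ex[J'_i]=(w_{\tau i}/\varepsilon)\Prob(|J|\le M-1)$. Since $\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon/2)$, we have
\[
\ln(1+\varepsilon)\,\Ex[J'_i]\ge(1-\varepsilon)w_{\tau i}.
\]

The polynomial $\Ex[\phi_{J'}]$ has degree at most $M$. Because $J'\le J$, each of its coefficients is at most the corresponding coefficient of $\Ex[\phi_J]=e^{w_\tau}$. By Lemma \ref{lem:random}(b), the coefficient of $s_T$ in $e^{w_\tau}$ is $t\,\Prob(T_\tau=T)$. Also, $L(a_{\tau\rho}s_T)\ge0$ for $|T|\le M$. Taking the expectation of constraint \eqref{eq:LP2} for $J'$ therefore gives
\[
z_\tau\ge1+(1-\varepsilon)\sum_iw_{\tau i}y_i-\sum_\rho\Ex\bigl[\mathbf 1_{\{|T_\tau|\le M\}}L(a_{\tau\rho}s_{T_\tau})\bigr].
\]
Average over $\tau$. By Lemma \ref{lem:halving}, the average of the last sum is at most $1$. Hence $z\ge(1-\varepsilon)\pi^\top y$, and \eqref{eq:hull} completes the proof.
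\end{proof}

\section{Applications and the Role of the Number of Rows}
\label{sect:app}
In the robust sensor placement subproblem of \cite{YK}, the constraint $(x,z)\in\Q_f$ is enforced by delayed constraint generation. Replacing it by the lift of Theorem \ref{thm:sdp} gives a single mixed-integer semidefinite program with the same binary variables. Its continuous relaxation is exactly as strong as the one containing every poly-bimatroid inequality. Theorem \ref{thm:lp} gives a linear relaxation whose bound is at least a $1-\varepsilon$ fraction of that one. These comparisons hold under arbitrary linear side constraints on the placement variables. They do not assert that the relaxation with side constraints is integral.

The exact lift also applies to other polyhedra defined by entropy.

\begin{corollary}
For every table with $m$ sensors and $t$ rows, each of the following has a semidefinite lift of size $m^{O(\log t)}$:
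\begin{enumerate}
\item[(a)] the base polytope $\mathcal B_h$;
\item[(b)] the Slepian--Wolf rate region $\{u\in\R^E\mid u(S)\ge h(E)-h(E\setminus S)\text{ for all }S\subseteq E\}$;
\item[(c)] the convex hull of the epigraph of the mutual information $S\mapsto h(S)+h(E\setminus S)-h(E)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Up to an additive constant, the least size of a semidefinite lift of a polytope equals the positive semidefinite rank of its slack matrix \cite{GPT}. This rank is unchanged by transposition and does not increase on passing to a submatrix. The slack matrix of $\Q_h\cap\{z\le h(E)+1\}$ contains the matrix $(h(S)-\pi(S))$, indexed by sets and greedy vectors. Its transpose is a slack matrix of $\mathcal B_h$, which proves (a). The region in (b) is the sum of $\R_+^E$ and its face $u(E)=h(E)$, and this face is $\mathcal B_h$. The set in (c) is the epigraph of $\hat h(y)+\hat h(\mathbf 1-y)-h(E)$ over the cube, so two copies of the lift of $\Q_h$ suffice.
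\end{proof}

Finally, we show that no subexponential bound in $n$ alone is possible. We use a parameter count of the kind applied to polygons in \cite{FRT}.

\begin{proposition}
\label{prop:lower}
For every $n$, there is a table with $n$ locations, and some finite number of rows, for which every semidefinite lift of $\Q_f$ has size $\Omega(2^{n/4})$.
\end{proposition}
\begin{proof}
Suppose size $R$ suffices for every table. We can eliminate the equations of a lift, and then remove all directions that affect neither the matrix nor the projection. At most $R^2+n+1$ variables remain, so the lift is specified by at most $(R^2+n+2)^2$ real numbers. For non-empty $S\subseteq N$, the value $f(\mathbf 1_S)=\min\{z\mid(\mathbf 1_S,z)\in\Q_f\}$ is a semialgebraic function of these numbers. Hence the vectors $(f(\mathbf 1_S))_{S\ne\emptyset}$ of all tables lie in a closed semialgebraic set of dimension at most $(R^2+n+2)^2$.

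By rational approximation, this set contains the entropy vector of any $n$ finitely supported random variables. Take independent finitely supported variables $Y_A$, for $\emptyset\ne A\subseteq N$, with arbitrary entropies $c_A\ge0$, and let $X_i=(Y_A)_{A\ni i}$. The entropy of $X_S$ is $\sum_{A:A\cap S\ne\emptyset}c_A$. This linear map of $c$ is invertible by M\"obius inversion, so the set has dimension $2^n-1$. Thus $(R^2+n+2)^2\ge2^n-1$.
\end{proof}

\section{Concluding Remarks}
\label{sect:conclusion}
For the entropy of a data table, one semidefinite system of quasi-polynomial size captures all the poly-bimatroid inequalities exactly. A linear system of quasi-polynomial size captures them up to any fixed relative error. We have not optimized the constants, and we make no claim that these systems compete with cutting planes in computation.

Two questions remain open. We do not know whether $\Q_f$ always has a lift of size polynomial in $n$ and $t$, since Proposition \ref{prop:lower} does not rule this out. We also do not know whether it always has an exact \textit{linear} lift of quasi-polynomial size.

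\begin{thebibliography}{99}
\small
\bibitem{AF} M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. \textit{Mathematics of Operations Research}, 47(1):540--559, 2022.

\bibitem{BCT} R. E. Bixby, W. H. Cunningham, and D. M. Topkis. The partial order of a polymatroid extreme point. \textit{Mathematics of Operations Research}, 10(3):367--378, 1985.

\bibitem{CT} T. M. Cover and J. A. Thomas. \textit{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

\bibitem{FRT} S. Fiorini, T. Rothvo\ss, and H. R. Tiwary. Extended formulations for polygons. \textit{Discrete \& Computational Geometry}, 48(3):658--668, 2012.

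\bibitem{Fujishige} S. Fujishige. Polymatroidal dependence structure of a set of random variables. \textit{Information and Control}, 39(1):55--72, 1978.

\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. \textit{Mathematics of Operations Research}, 38(2):248--264, 2013.

\bibitem{KW} D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. \textit{Journal of Machine Learning Research}, 8:2047--2081, 2007.

\bibitem{Lasserre} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \textit{SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \textit{Machine Learning}, 2:285--318, 1988.

\bibitem{Lovasz79} L. Lov\'asz. On the Shannon capacity of a graph. \textit{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

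\bibitem{Lovasz83} L. Lov\'asz. Submodular functions and convexity. In \textit{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{OY} N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In \textit{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

\bibitem{Rothvoss} T. Rothvo\ss. Some 0/1 polytopes need exponential size extended formulations. \textit{Mathematical Programming}, 142:255--268, 2013.

\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \textit{SIAM Journal on Discrete Mathematics}, 3(3):411--430, 1990.

\bibitem{Yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \textit{Journal of Computer and System Sciences}, 43(3):441--466, 1991.

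\bibitem{YK} Q. Yu and S. K\"u\c{c}\"ukyavuz. A polyhedral approach to bisubmodular function minimization. \textit{Operations Research Letters}, 49(1):5--10, 2021. arXiv:2003.06036.
\end{thebibliography}

\end{document}
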